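# Gaussian Volterra processes at the critical exponent: growth of increments and almost sure estimation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian Volterra process $X_t=\int_0^t s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du\,dW_s$ at the critical exponent $\gamma=-\frac12$, with $\alpha>-\frac12$ and $\alpha+\beta>-1$. We find three almost sure envelopes of its normalized unit increments. The upper functions are characterized by an integral test. The running maximum falls below its typical value by an explicit multiple of $(\log\log T)^{1/3}$. The running maximum of the modulus falls only by $\sqrt2\log\log\log T$, up to an additive constant. The same laws hold for the normalized error of the least squares drift estimator in the explosive Ornstein–Uhlenbeck model driven by $X$.

## 1. Introduction

Fractional Brownian motion with Hurst index $H>\frac12$ is the Wiener integral of a kernel built from three power functions, whose exponents are all tied to $H$. Mishura and Shklyar [15] let them vary freely and obtained the process
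$$X_t=\int_0^t s^\alpha\int_s^t u^\beta(u-s)^\gamma\,du\,dW_s,\qquad t\ge0,$$
where $W$ is a Wiener process. For $\gamma<-\frac12$ it resembles fractional Brownian motion locally, and for $\gamma>-\frac12$ it is differentiable on $(0,\infty)$. This paper concerns the border between these regimes. Throughout, $X$ is the continuous modification and
$$\gamma=-\tfrac12,\qquad a:=\alpha+\tfrac12>0,\qquad \rho:=\alpha+\beta>-1. \tag{1.1}$$

Mishura, Ralchenko and Shklyar [14] bounded the growth of $X$. They also proved that the least squares drift estimator in the explosive Ornstein–Uhlenbeck model driven by $X$ is strongly consistent and has a Cauchy limit. In case (1.1) a logarithm enters their results: $\mathsf E(X_{t+1}-X_t)^2\sim t^{2\rho}\log t$, and the rate of the estimator loses a factor $\sqrt{\log T}$. More recently, Tong, Wang and Yang [17] proved Chung's laws for $X$ when $\gamma<-\frac12$. They exclude the critical case as requiring different techniques.

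We ask what this logarithm does to a single trajectory. *How large do the increments and the estimation error become, and how small can their running maxima remain?*

Write $\log_2=\log\log$ and $\log_3=\log\log\log$, and put
$$m(t)=\sqrt2\log t-\frac{3}{2\sqrt2}\log_2t,\qquad \kappa=\mathrm B\bigl(\alpha+\tfrac12,\tfrac12\bigr).$$
Let $\Delta_t=t^{-\rho}(X_{t+1}-X_t)$. Under (1.1) we prove that, almost surely,
$$\limsup_{t\to\infty}\frac{\Delta_t-\sqrt2\log t+\frac1{2\sqrt2}\log_2t}{\log_3t}=\sqrt2, \tag{1.2}$$
$$\liminf_{T\to\infty}\frac{\max_{1\le t\le T}\Delta_t-m(T)}{(\log_2T)^{1/3}}=-\bigl(6\sqrt2\,\kappa^2\bigr)^{1/3}, \tag{1.3}$$
$$\liminf_{T\to\infty}\Bigl(\max_{1\le t\le T}|\Delta_t|-m(T)+\sqrt2\log_3T\Bigr)=c_*. \tag{1.4}$$
Here $c_*$ is a finite nonrandom constant, which we do not compute.

These laws cannot be read off from the variance. For independent $\mathcal N(0,\log n)$ variables, the $\log_2$ term of the upper envelope has the opposite sign. Moreover, (1.3) and (1.4) show that taking the modulus changes the order of the downward fluctuations.

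The reason is that $\Delta$ is logarithmically correlated on each interval $[T,eT]$. For $\alpha=0$ the underlying field is the Riemann–Liouville field of [9]. The centering $m$ goes back to Bramson [5], and the maximum of such a field on one large box is studied in [1, 7, 13]. We use the right-tail estimates of Ding, Roy and Zeitouni [7]. Their general bound on the left tail is only exponential, whereas (1.3) requires sharp logarithmic asymptotics. We show that the left tail is cubic, because the field has to be pushed down on many time scales at once.

Almost sure envelopes of the extreme particle of a branching random walk were found by Hu and Shi [12] and Hu [11]. There successive generations extend one tree, while here each new time scale brings a largely new field. Our deviation estimates borrow the entropic repulsion scheme of [4] and the use of independent small boxes from [1, 6]. A related contrast between one-sided and two-sided constraints appears for multiplicative chaos in [10].

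Section 2 states the main theorem and proves the integral test. Section 3 treats the lower envelopes, and Section 4 the drift estimator. Appendix A contains results on Gaussian maxima, and Appendix B the estimates of the covariance integrals.

## 2. Asymptotic growth of the increments of $X$

For a bounded measurable $f$ with compact support in $(0,\infty)$, put
$$G(f)=\int f(u)u^{-\rho}\,dX_u=\int_0^\infty s^\alpha\int_s^\infty f(u)u^{-\alpha}(u-s)^{-1/2}\,du\,dW_s .$$
If $f$ is smooth on a compact interval and vanishes outside it, this is also the Riemann–Stieltjes integral, by the stochastic Fubini theorem. The Itô isometry and the substitution $s=(u\wedge v)e^{-y}$ give
$$\mathsf E\,G(f)G(g)=\iint f(u)g(v)\,r\Bigl(\log\frac uv\Bigr)du\,dv,\qquad r(x)=\int_0^\infty \chi(y)\chi(y+|x|)\,dy, \tag{2.1}$$
where $\chi(y)=e^{-ay}(1-e^{-y})^{-1/2}$. In particular, $r>0$ and $\int_{\mathbb R}r=(\int_0^\infty\chi)^2=\kappa^2$.

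The increments and the estimation error are both, asymptotically, local averages of $G$, so we treat such averages in general. We start them at $t_0=e^9$. This choice does not affect the limits.

**Definition 2.1.** A *window* is a family $(p_t)_{t\ge t_0}$ of probability densities such that, for some $C_0>0$,
$$p_t(u)\le C_0e^{-|u-t|/C_0}\mathbf 1_{\{|u-t|\le\sqrt t\}},\qquad \int|p_t-p_s|\le C_0|t-s| .$$

On the support of $p_t$ we have $|\log(u/t)|\le2t^{-1/2}$. By Lemma B.2 the process $\xi_t=G(p_t)$ has a continuous modification. Put
$$M_T=\max_{t_0\le t\le T}\xi_t,\qquad M_T^*=\max_{t_0\le t\le T}|\xi_t| .$$

**Theorem 2.2.** *Assume (1.1). For every window, the process $\xi$ obeys the following laws.*

**(I)** *Let $h\colon[t_0,\infty)\to[1,\infty)$ be nondecreasing, and let*
$$\mathcal I(h)=\int_{t_0}^\infty h(t)e^{-\sqrt2h(t)}\,\frac{dt}t .$$
*If $\mathcal I(h)<\infty$, then $|\xi_t|-m(t)-h(t)\to-\infty$ a.s. If $\mathcal I(h)=\infty$, then $\limsup_{t\to\infty}(\xi_t-m(t)-h(t))=+\infty$ a.s.*

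**(II)** *Almost surely,*
$$\liminf_{T\to\infty}\frac{M_T-m(T)}{(\log_2T)^{1/3}}=-(6\sqrt2\,\kappa^2)^{1/3}.$$

**(III)** *The limit $\liminf_{T\to\infty}\bigl(M_T^*-m(T)+\sqrt2\log_3T\bigr)$ is a.s. equal to a finite constant.*

**Remark 2.3.** Laws (I)–(III) persist if we add to $\xi$ a continuous process that tends to zero a.s. Indeed, the limits in (I) are infinite. The running maxima tend to infinity, so they change by $o(1)$.

**Corollary 2.4.** *Under (1.1), the process $\Delta$ obeys (I)–(III). In particular, (1.2)–(1.4) hold.*

*Proof.* If $p_t$ is the normalized restriction of a fixed positive weight to an interval $J_t$, then
$$\int|p_t-p_s|=2\max\Bigl(\int_{J_t\setminus J_s}p_t,\ \int_{J_s\setminus J_t}p_s\Bigr). \tag{2.2}$$
Hence the densities proportional to $u^\rho\mathbf 1_{[t,t+1]}(u)$ form a window. For this window $\Delta_t=(1+O(1/t))\xi_t$, and $\xi_t=O(\log t)$ a.s. by (I). So Remark 2.3 applies. To get (1.2), take $h=\frac1{\sqrt2}\log_2+b\log_3$ with $b>0$. Then $\mathcal I(h)<\infty$ exactly when $b>\sqrt2$. ∎

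In the proof of Theorem 2.2, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\alpha$ and $C_0$, unless indicated otherwise. We shall often use the relations
$$\begin{aligned}&n-y\le m(e^n)-m(e^y)\le\sqrt2(n-y)&&\text{for }9\le y\le n,\\ &m(e^n)-m(e^y)=\sqrt2(n-y)+O(1)&&\text{if also }y\ge n/2.\end{aligned} \tag{2.3}$$

We first split $\xi$ into a fine and a coarse part, in the manner of the cone construction of [3]. By Lemma B.1 the function $r$ is convex on $(0,\infty)$, and for $0<\delta\le1$ we have $r=r_\delta+\bar r_\delta$, where
$$r_\delta(x)=\int_0^\delta(\ell-|x|)_+\,r''(\ell)\,d\ell,\qquad \bar r_\delta(x)=\int_\delta^\infty(\ell-|x|)_+\,r''(\ell)\,d\ell. \tag{2.4}$$
Both kernels are positive definite, since $(\ell-|x|)_+$ is.

Let $\xi^\delta$ be the centered Gaussian process whose covariance is that of $\xi$ with $r$ replaced by $r_\delta$. Its increments have smaller variances than those of $\xi$, so we may take it continuous. Let $S^\delta$ be an independent continuous centered stationary Gaussian process with covariance $\bar r_\delta$. Then
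$$\xi\overset d=\xi^\delta+\bar\xi^\delta,\qquad \bar\xi^\delta_t=\int p_t(u)S^\delta(\log u)\,du. \tag{2.5}$$

Call $J=[e^y,e^{y+\delta}]$ a *$\delta$-cell* if $y\ge9$ and $e^{-y/3}\le\delta\le1$, and set
$$\mu_J=m(e^y)-\sqrt2\log(1/\delta).$$
Call $\delta$-cells *separated* if their images under the logarithm are at mutual distances at least $2\delta$.

**Lemma 2.5.** *Let $J=[e^y,e^{y+\delta}]$ be a $\delta$-cell.*

1. *For all real $z$, $\mathsf P(\max_J|\xi^\delta|>\mu_J+z)\le C(1+z_+)e^{-\sqrt2z}$. For $\delta=1$ the same holds with $\xi$ in place of $\xi^\delta$.*
2. *If $y\ge C$ and $0\le z\le y^{1/3}$, then $\mathsf P(\max_J\xi^\delta>\mu_J+z)\ge c(1+z)e^{-\sqrt2z}$.*
3. *The restrictions of $\xi^\delta$ to separated $\delta$-cells are independent.*

*Proof.* The length $L$ of $J$ lies in $[\delta e^y,2\delta e^y]$. Hence $2y/3\le\log L\le y+1$ and $m(L)=\mu_J+O(1)$. The first two statements now follow from Lemmata B.2 and A.3.

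For $t\in J$ and $u\in\operatorname{supp}p_t$ we have $|\log(u/t)|\le2e^{-y/2}\le\delta/2$. Since $r_\delta$ vanishes outside $(-\delta,\delta)$, the covariances between separated cells vanish. ∎

Cover $[t_0,T]$ by the cells $I_n=[e^n,e^{n+1}]$ with integer $n\in[9,\log T]$. Summing the first bound of the lemma and using (2.3), we obtain
$$\mathsf P(M_T^*>m(T)+z)\le C(1+z)e^{-\sqrt2z},\qquad z\ge0,\ T\ge t_0. \tag{2.6}$$

*Proof of Theorem 2.2 (I).* Put $h_n=h(e^n)$ and $q_n=h_ne^{-\sqrt2h_n}$. The function $ze^{-\sqrt2z}$ decreases on $[1,\infty)$, so $\mathcal I(h)<\infty$ if and only if $\sum q_n<\infty$.

Suppose that the series converges. For every $K>0$, Lemma 2.5 gives
$$\mathsf P\bigl(\max_{I_n}|\xi|>m(e^n)+h_n-K\bigr)\le C_Kq_n.$$
The Borel–Cantelli lemma and the monotonicity of $m+h$ give the claim.

Suppose that the series diverges. The terms $q_{n+1}$ with $h_{n+1}>n^{1/4}$ have a finite sum. So there is a set $\mathcal N$, contained in one residue class modulo 3, on which $h_{n+1}\le n^{1/4}$ and $\sum_{\mathcal N}q_{n+1}=\infty$.

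Use (2.5) with $\delta=1$, and fix $K,\varepsilon>0$. Since $S^1$ is stationary and continuous, there is $K'>0$ such that each event $E_n=\{\min_{I_n}\bar\xi^1\ge-K'\}$ has probability at least $1-\varepsilon$. By Lemma 2.5, the events
$$A_n=\bigl\{\max_{I_n}\xi^1>m(e^{n+1})+h_{n+1}+K+K'\bigr\},\qquad n\in\mathcal N,$$
are independent, and $\sum_{\mathcal N}\mathsf P(A_n)=\infty$.

Let $F_R=\{\sum_{\mathcal N}\mathsf P(A_n)\mathbf 1_{E_n}\le R\}$. Then
$$R\ge\sum_{\mathcal N}\mathsf P(A_n)\mathsf P(E_n\cap F_R)\ge\sum_{\mathcal N}\mathsf P(A_n)\bigl(\mathsf P(F_R)-\varepsilon\bigr),$$
so $\mathsf P(F_R)\le\varepsilon$ for every $R$. Thus $\sum_{\mathcal N}\mathsf P(A_n)\mathbf 1_{E_n}=\infty$ with probability at least $1-\varepsilon$. Conditioning on $S^1$ and applying the second Borel–Cantelli lemma, we see that $A_n\cap E_n$ occurs infinitely often with at least this probability.

On $A_n\cap E_n$ there is $t\in I_n$ with $\xi^1_t+\bar\xi^1_t>m(t)+h(t)+K$. As $K$ and $\varepsilon$ are arbitrary, the proof is complete. ∎

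## 3. Lower deviations and lower envelopes

Laws (II) and (III) rest on two deviation estimates. In both, (1.1) holds, the window is arbitrary, and $x_0$ is a sufficiently large constant.

**Proposition 3.1.** *Uniformly for $x_0\le x\le\frac14\log T$,*
$$\log\mathsf P(M_T\le m(T)-x)=-\frac{x^3}{6\sqrt2\,\kappa^2}+O(x^2\log x).$$

*Proof. Upper bound.* Put $\eta=1/x$, $\delta=x^{-6}$ and $N=\lfloor x^2/\sqrt2\rfloor$, and use (2.5). For $1\le i\le N$ let
$$D_i=[Te^{-i\eta},Te^{-(i-1)\eta}],\qquad b_i=x-\sqrt2\,i\eta\ge0,$$
and let $\tau_i$ be the first point at which $\xi^\delta$ attains its maximum over $D_i$.

Each $D_i$ contains at least $x^5/4$ separated $\delta$-cells $J$. By (2.3) they satisfy $\mu_J\ge m(T)-\sqrt2\,i\eta-9\log x$. Apply Lemma 2.5 with $z=0$. Outside an event determined by $\xi^\delta$ and of probability at most $Ne^{-cx^5}$, we get
$$\xi^\delta_{\tau_i}\ge m(T)-\sqrt2\,i\eta-9\log x\qquad\text{for all }i.$$
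If also $M_T\le m(T)-x$, then $\bar\xi^\delta_{\tau_i}\le-b_i+9\log x$ for all $i$. Consequently,
$$\Lambda:=\eta\sum_ib_i\bar\xi^\delta_{\tau_i}\le-Q+9x^2\log x,\qquad Q:=\eta\sum_ib_i^2=\frac{x^3}{3\sqrt2}+O(x). \tag{3.1}$$

Given $\xi^\delta$, the points $\tau_i$ are fixed and $\Lambda$ is a centered Gaussian variable. Points $u\in\operatorname{supp}p_{\tau_i}$ and $u'\in\operatorname{supp}p_{\tau_j}$ satisfy $|\log(u/u')|\ge(|i-j|-2)_+\eta$. Since $\bar r_\delta$ decreases on $[0,\infty)$, the conditional covariance $R_{ij}$ of $\bar\xi^\delta_{\tau_i}$ and $\bar\xi^\delta_{\tau_j}$ satisfies
$$0\le R_{ij}\le\bar r_\delta\bigl((|i-j|-2)_+\eta\bigr).$$
By Lemma B.1,
$$\eta\sum_jR_{ij}\le5\eta\,\bar r_\delta(0)+\int_{\mathbb R}\bar r_\delta\le\kappa^2+\frac{C\log x}x .$$
As $2b_ib_j\le b_i^2+b_j^2$, the conditional variance of $\Lambda$ is at most $Q(\kappa^2+Cx^{-1}\log x)$. So the event in (3.1) has probability at most $\exp(-Q/(2\kappa^2)+Cx^2\log x)$, which gives the upper bound.

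*Lower bound.* Put
$$\phi_0(v)=(x+2\log x-\sqrt2v)_+,\qquad \phi(v)=\phi_0(v)\mathbf 1_{\{v\ge-a^{-1}\log x\}},$$
and let $\Theta=G(f)$ with $f(u)=\kappa^{-2}u^{-1}\phi(\log(T/u))$. By (2.1) and Young's inequality,
$$\sigma^2:=\mathsf E\Theta^2\le\kappa^{-2}\int\phi^2=\frac{x^3}{3\sqrt2\,\kappa^2}+O(x^2\log x).$$
Also by (2.1),
$$g(t):=\mathsf E\Theta\xi_t=\kappa^{-2}\int p_t(u)\,(r*\phi)\bigl(\log(T/u)\bigr)\,du .$$

The probability density $\kappa^{-2}r$ has tails $O(e^{-a|v|})$, and $\phi_0$ is $\sqrt2$-Lipschitz. Hence $\kappa^{-2}r*\phi_0=\phi_0+O(1)$. For $v\ge-1$ we also have
$$\bigl(r*(\phi_0-\phi)\bigr)(v)\le C\int_{a^{-1}\log x}^\infty(x+w)e^{-aw}\,dw\le C .$$
Writing $v=\log(T/t)$, we obtain $g(t)\ge\phi_0(v)-C$ for $t_0\le t\le T$.

Let $F$ be the event that $M_{Te^{-j}}\le m(Te^{-j})+\log x$ for all integers $0\le j\le x$. By (2.6),
$$\mathsf P(F^c)\le Cx^{1-\sqrt2}\log x\le\tfrac14.$$
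On $F$, relation (2.3) gives, for all $t_0\le t\le T$,
$$\xi_t-g(t)\le m(T)-\sqrt2\min(v,x)+\log x-\phi_0(v)+C\le m(T)-x .$$
Under the measure with density $e^{\Theta-\sigma^2/2}$, the process $\xi-g$ has the original law of $\xi$. Therefore
$$\mathsf P(M_T\le m(T)-x)\ge\mathsf E\bigl[\mathbf 1_Fe^{\Theta-\sigma^2/2}\bigr]\ge e^{-\sigma-\sigma^2/2}\,\mathsf P(F,\ \Theta\ge-\sigma)\ge\tfrac12e^{-\sigma-\sigma^2/2}.$$
This is the required lower bound. ∎

A downward shift cannot make $|\xi|$ small. Instead, the coarse part must be confined to a strip, which is far less likely.

**Proposition 3.2.** *For $x_0\le x\le\frac14\log T$,*
$$\exp\bigl(-Ce^{x/\sqrt2}\bigr)\le\mathsf P(M_T^*\le m(T)-x)\le\exp\bigl(-ce^{x/\sqrt2}\bigr).$$

*Proof. Upper bound.* Take $\delta=e^{1-x/\sqrt2}$. The interval $[T/e,T]$ contains $\lfloor1/(3\delta)\rfloor$ separated $\delta$-cells, each with $\mu_J\ge m(T)-x$. By (2.5), Anderson's inequality and Lemma 2.5,
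$$\mathsf P(M_T^*\le m(T)-x)\le\mathsf P\Bigl(\max_{[T/e,T]}|\xi^\delta|\le m(T)-x\Bigr)\le(1-c)^{\lfloor1/(3\delta)\rfloor}.$$

*Lower bound.* Let $N=\lceil x/\sqrt2\rceil+K$, where the integer $K$ is fixed below. Once $K$ is fixed, we take $x_0$ so large that $N\le\frac15\log T$.

For $0\le j<N$ put $\delta_j=1/\lceil e^{N-j}\rceil$, and divide $D_j=[Te^{-j-1},Te^{-j}]$ into $1/\delta_j$ consecutive $\delta_j$-cells. By (2.3), the numbers $\mu_J$ for all these cells, and also $m(Te^{-N})$, are at most $m(T)-x-\sqrt2K+C$. Here $C$ does not depend on $K$. By Lemma 2.5 and (2.6), we can therefore fix $K$ so that, for all cells $J\subset D_j$,
$$\mathsf P\bigl(\max_J|\xi^{\delta_j}|\le m(T)-x-1\bigr)\ge\tfrac12,\qquad \mathsf P\bigl(M^*_{Te^{-N}}\le m(T)-x\bigr)\ge\tfrac12 .$$

On $D_j$, the process $|\bar\xi^{\delta_j}|$ is bounded by the maximum of $|S^{\delta_j}|$ over an interval of length 3. By Lemma B.1 this maximum is at most 1 with probability at least $e^{-C/\delta_j}$. Using (2.5) and the Gaussian correlation inequality over the cells, we get
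$$\mathsf P\bigl(\max_{D_j}|\xi|\le m(T)-x\bigr)\ge e^{-C/\delta_j}\,2^{-1/\delta_j}.$$
A second application of the correlation inequality gives
$$\mathsf P(M_T^*\le m(T)-x)\ge\tfrac12\exp\Bigl(-C\sum_{j<N}e^{N-j}\Bigr)\ge\exp\bigl(-Ce^{x/\sqrt2}\bigr).\qquad∎$$

To pass to almost sure statements, we remove the remote past. Write $(1-z)^{-1/2}=\sum_{j\ge0}c_jz^j$, where $0<c_j\le1$. For $R>0$ and $t\ge\max(4R,t_0)$, the contribution of $W|_{[0,R]}$ to $\xi_t$ is
$$U_t^R=\sum_{j\ge0}c_j\int p_t(u)u^{-a-j}\,du\int_0^Rs^{\alpha+j}\,dW_s .$$
The stochastic integral has variance $R^{2a+2j}/(2a+2j)$, and $u\ge t/2$ on the support of $p_t$. Hence
$$\mathsf E\sup_{t\ge t_1}|U^R_t|\le C(R/t_1)^a,\qquad t_1\ge\max(4R,t_0). \tag{3.2}$$

**Lemma 3.3.** *For large $k$, let $T_k=\exp(k(\log k)^2)$ and $0\le x_k\le\log k$. If $\sum_k\mathsf P(M_{T_k}\le m(T_k)-x_k)=\infty$, then a.s. $M_{T_k}\le m(T_k)-x_k+2$ infinitely often. The same holds for $M^*$.*

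*Proof.* Put $R_k=2T_{k-1}$ and $T_k'=\sqrt{T_{k-1}T_k}$. Since $\log(T_k/T_{k-1})\ge(\log k)^2$, the numbers
$$\varepsilon_k=\mathsf P\Bigl(\sup_{t\ge T_k'}|U_t^{R_k}|>1\Bigr)$$
are summable by (3.2). The event
$$A_k=\Bigl\{\max_{[T_k',T_k]}(\xi-U^{R_k})\le m(T_k)-x_k+1\Bigr\}$$
depends only on the increments of $W$ on $[2T_{k-1},2T_k]$. So these events are independent. Moreover, $\mathsf P(A_k)\ge\mathsf P(M_{T_k}\le m(T_k)-x_k)-\varepsilon_k$. By the two Borel–Cantelli lemmas, a.s.
$$\max_{[T_k',T_k]}\xi\le m(T_k)-x_k+2\quad\text{infinitely often.}$$

It remains to bound $\xi$ before $T_k'$. Law (I) with $h=\log_2$ shows that $M_T^*\le m(T)+\log_2T$ for large $T$. Thus, for large $k$,
$$M^*_{T_k'}\le m(T_k)-\tfrac12(\log k)^2+2\log k\le m(T_k)-x_k .$$
For $M^*$, replace $\xi-U^{R_k}$ by its modulus in the definition of $A_k$. ∎

*Proof of Theorem 2.2 (II).* For $b>0$ put $x(T)=(6\sqrt2\,\kappa^2b\log_2T)^{1/3}$. By Proposition 3.1,
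$$\mathsf P(M_T\le m(T)-x(T))=(\log T)^{-b+o(1)} .$$
If $b>1$, these probabilities are summable along $T=e^n$. The function $M_T$ is nondecreasing, and $m$ and $x$ vary by $O(1)$ on $I_n$. So a.s. $M_T\ge m(T)-x(T)-C$ for all large $T$.

If $b<1$, the sum along $T_k$ diverges. Lemma 3.3 then gives $M_{T_k}\le m(T_k)-x(T_k)+2$ infinitely often. Letting $b\to1$ from both sides proves (II). ∎

*Proof of Theorem 2.2 (III).* Now put $x(T)=\sqrt2\log(b\log_2T)$. By Proposition 3.2, for large $T$,
$$(\log T)^{-Cb}\le\mathsf P(M^*_T\le m(T)-x(T))\le(\log T)^{-cb}.$$
The preceding argument, with $b>1/c$ and with $b<1/C$, shows that the lower limit in (III) is a.s. finite.

By (3.2), $U_t^R\to0$ a.s. for every $R$. Since $M_T^*\to\infty$, the lower limit is unchanged if we discard a bounded time interval and replace $\xi$ by $\xi-U^R$. It is therefore determined by the increments of $W$ after time $R$, for every $R$. By Kolmogorov's zero–one law it is constant. ∎

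## 4. Almost sure error of the drift estimator in the Ornstein–Uhlenbeck model

Let $\theta>0$. Consider the model and the estimator of [14]:
$$Z_t=\theta\int_0^tZ_s\,ds+X_t,\qquad \hat\theta_T=\frac{Z_T^2}{2\int_0^TZ_s^2\,ds}.$$
By [14, Theorem 2.3], $X_t=O(t^{\rho+1}\sqrt{\log_2t})$ a.s. Hence $\zeta=\theta\int_0^\infty e^{-\theta s}X_s\,ds$ is well defined. It is Gaussian, and its variance is positive because $X$ has positive covariances. Thus $\zeta\ne0$ a.s.

**Theorem 4.1.** *Assume (1.1) and $\theta>0$. Then the process*
$$\mathcal E_T=\tfrac12T^{-\rho}Z_T\,(\hat\theta_T-\theta)$$
*obeys (I)–(III). In particular, for nondecreasing $h\ge1$, the event*
$$\Bigl\{|\hat\theta_T-\theta|\le\frac{2T^\rho\,(m(T)+h(T))}{|Z_T|}\ \text{ for all large }T\Bigr\} \tag{4.1}$$
*has probability one if $\mathcal I(h)<\infty$, and probability zero otherwise. Moreover,*
$$\limsup_{T\to\infty}\frac{e^{\theta T}\,|\hat\theta_T-\theta|}{T^\rho\log T}=\frac{2\sqrt2}{|\zeta|}\quad\text{a.s.} \tag{4.2}$$

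The bound in (4.1) can be computed from the observations once $\alpha+\beta$ is known. The proof uses a pathwise form of the error expansion of [8]. Below, $\Pi_T$ denotes any quantity that is a.s. $O(T^q)$ for some $q$.

**Lemma 4.2.** *Let $Y_T=\int_0^Te^{-\theta(T-t)}dX_t$. Then $Z_T=\zeta e^{\theta T}+\Pi_T$ and*
$$\tfrac12Z_T(\hat\theta_T-\theta)=\theta Y_T+e^{-\theta T}\Pi_T .$$

*Proof.* Put $V_t=\theta\int_t^\infty e^{-\theta(s-t)}X_s\,ds-X_t$. Then $V_T=\Pi_T$, $V_0=\zeta$ and $dV_t=\theta V_t\,dt-dX_t$. It follows that $Z_t=\zeta e^{\theta t}-V_t$ and
$$2\theta\int_0^Te^{\theta t}V_t\,dt-e^{\theta T}V_T=e^{\theta T}Y_T-\zeta .$$
In particular, $Y_T=\Pi_T$. Expanding the squares gives
$$Z_T^2-2\theta\int_0^TZ_t^2\,dt=2\zeta e^{\theta T}Y_T+\Pi_T,\qquad 2\int_0^TZ_t^2\,dt=\frac{\zeta^2}\theta e^{2\theta T}+e^{\theta T}\Pi_T .$$
The quotient of these two expressions is $\hat\theta_T-\theta$. Multiplying it by $Z_T/2$ proves the lemma. ∎

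*Proof of Theorem 4.1.* Let $p_T(u)$ be proportional to $u^\rho e^{\theta u}\mathbf 1_{[T-\sqrt T,\,T]}(u)$. The normalizing integral is $\theta^{-1}T^\rho e^{\theta T}(1+O(1/T))$. Together with (2.2), this shows that $(p_T)$ is a window.

By integration by parts, the interval $[0,T-\sqrt T]$ contributes $e^{-\theta\sqrt T}\Pi_T$ to $Y_T$. So Lemma 4.2 gives
$$\mathcal E_T=(1+O(1/T))\,\xi_T+e^{-\theta\sqrt T}\Pi_T=\xi_T+o(1)\quad\text{a.s.}$$
Theorem 2.2 and Remark 2.3 yield (I)–(III), and the statement about (4.1) follows from (I). Law (I) also gives $\limsup|\mathcal E_T|/\log T=\sqrt2$. Since $e^{-\theta T}Z_T\to\zeta$, this is (4.2). ∎

## Appendix A. Auxiliary results on Gaussian maxima

The first result is a special case, in dimension one, of [7, Proposition 1.1 and Lemma 2.2].

**Theorem A.1** (Ding, Roy and Zeitouni). *Let $N\ge3$, and let $(\varphi_k)_{0\le k<N}$ be a centered Gaussian vector with*
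$$\Bigl|\mathsf E\varphi_k\varphi_l-\log\frac N{1+|k-l|}\Bigr|\le A .$$
*There is $C=C(A)$ such that $\mathsf P(\max_k\varphi_k>m(N)+z)$ is at most $Cze^{-\sqrt2z}$ for $z\ge1$, and at least $C^{-1}ze^{-\sqrt2z}$ for $1\le z\le\sqrt{\log N}$.*

**Theorem A.2** (Anderson [2]; Royen [16]). *Let $U,V$ be independent centered Gaussian vectors in $\mathbb R^d$, and let $F_1,F_2$ be closed symmetric convex sets. Then*
$$\mathsf P(U+V\in F_1)\le\mathsf P(U\in F_1),\qquad \mathsf P(U\in F_1\cap F_2)\ge\mathsf P(U\in F_1)\,\mathsf P(U\in F_2).$$

These are Anderson's inequality and the Gaussian correlation inequality. By approximation on finite grids, both apply to events that bound the moduli of continuous centered Gaussian processes.

**Lemma A.3.** *Let $\varphi$ be a continuous centered Gaussian process on an interval of length $L\ge3$. Assume that, for all $t,s,v$ in this interval with $|t-s|\le1$,*
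$$\Bigl|\mathsf E\varphi_t\varphi_v-\log\frac L{1+|t-v|}\Bigr|\le A,\qquad |\mathsf E\varphi_v(\varphi_t-\varphi_s)|\le A|t-s|^{1/2}. \tag{A.1}$$
*Then, with $C=C(A)$,*
$$\begin{aligned}\mathsf P(\max|\varphi|>m(L)+z)&\le C(1+z_+)e^{-\sqrt2z},&&z\in\mathbb R,\\ \mathsf P(\max\varphi>m(L)+z)&\ge C^{-1}ze^{-\sqrt2z},&&1\le z\le\sqrt{\log L}.\end{aligned}$$

*Proof.* Map the interval linearly onto $[0,N]$, where $N=\lceil L\rceil$. This changes $A$ by a bounded amount, and $0\le m(N)-m(L)\le C$. The lower bound follows from Theorem A.1 by restriction to the integers.

For the upper bound, put $\pi_j=(2^{1/4}-1)2^{-j/4}$ for $j\ge1$, so that $\sum\pi_j=1$. Let $b=\sum j\pi_j$. For $w\in2^{-j}\mathbb Z\cap[0,1)$ let $w'=2^{1-j}\lfloor2^{j-1}w\rfloor$ and
$$\psi_k^{j,w}=\varphi_k+\pi_j^{-1}(\varphi_{k+w}-\varphi_{k+w'}),\qquad0\le k<N .$$
By (A.1), the covariances of $\psi^{j,w}$ and of $(\varphi_k)$ differ by at most $2A2^{-j/2}(\pi_j^{-1}+\pi_j^{-2})$. This is bounded in $j$, so Theorem A.1 applies uniformly to all the vectors $\psi^{j,w}$.

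For $t\in[k,k+1)$, continuity gives $\varphi_t=\sum_j\pi_j\psi_k^{j,w_j}$ with $w_j=2^{-j}\lfloor2^j(t-k)\rfloor$. Hence, if $\varphi_t>m(N)+z$, some $\psi_k^{j,w}$ exceeds $m(N)+z+j-b$. The probability of the latter event is at most
$$C\sum_{j\ge1}2^j(1+z_++j)e^{-\sqrt2(z+j-b)}\le C(1+z_+)e^{-\sqrt2z},$$
because $2<e^{\sqrt2}$. The same argument applies to $-\varphi$. ∎

## Appendix B. The covariance kernel and related integrals

**Lemma B.1.** *The function $r$ in (2.1) satisfies $r''>0$ on $(0,\infty)$ and $r(x)\le Ce^{-a|x|}$ for $|x|\ge1$. The kernels (2.4) add up to $r$. Uniformly in $0<\delta\le1$ and $x\ne0$,*
$$r_\delta(x)=\log_+\frac\delta{|x|}+O(1),\qquad \bar r_\delta(0)=\log\frac1\delta+O(1).$$
*The process $S^\delta$ has a continuous modification, and $\mathsf P(\max_{[0,3]}|S^\delta|\le1)\ge e^{-C/\delta}$.*

*Proof.* Expanding $\chi(y+|x|)$ by the binomial series gives $r(x)=\sum_{j\ge0}w_je^{-(a+j)|x|}$, where
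$$w_j=c_j\,\mathrm B\bigl(2a+j,\tfrac12\bigr)=\frac{\Gamma(j+\frac12)\,\Gamma(j+2a)}{\Gamma(j+1)\,\Gamma(j+2a+\frac12)}>0 .$$
So $r''>0$, and $r$, $r'$, $r''$ are $O(e^{-a\ell})$ for $\ell\ge1$. Integration by parts gives $r(x)=\int_0^\infty(\ell-|x|)_+r''(\ell)\,d\ell$.

By Stirling's formula, $(a+j)^2w_j=j+O(1)$. Therefore
$$r''(\ell)=\ell^{-2}+O(\ell^{-1}),\qquad0<\ell\le1 .$$
Substitution in (2.4) proves the formulas for $r_\delta$ and $\bar r_\delta(0)$. It also follows that $|r'(\delta)|\le C/\delta$.

The spectral density of $S^\delta$ is
$$\frac1{2\pi}\int_\delta^\infty\frac{4\sin^2(\omega\ell/2)}{\omega^2}\,r''(\ell)\,d\ell\le\frac{4|r'(\delta)|}{2\pi\omega^2}.$$
As a process with stationary increments, $W$ has spectral density $1/(2\pi\omega^2)$. Hence $2|r'(\delta)|^{1/2}W$ is equal in law to the sum of $S^\delta-S^\delta(0)$ and an independent centered Gaussian process. Both summands have continuous modifications by Kolmogorov's criterion.

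Anderson's inequality and the Brownian small ball estimate now give
$$\mathsf P\Bigl(\max_{[0,3]}|S^\delta-S^\delta(0)|\le\tfrac12\Bigr)\ge\mathsf P\Bigl(\max_{[0,3]}|W|\le c\sqrt\delta\Bigr)\ge e^{-C/\delta}.$$
Also $\mathsf P(|S^\delta(0)|\le\frac12)\ge c(1+\log(1/\delta))^{-1/2}$. The correlation inequality completes the proof. ∎

**Lemma B.2.** *There is $A=A(\alpha,C_0)$ such that the covariance of $\xi^\delta$ satisfies (A.1) on every $\delta$-cell, and the covariance of $\xi$ satisfies (A.1) on every $1$-cell.*

*Proof.* Let $J=[e^y,e^{y+\delta}]$ have length $L$, and let $t,s,v\in J$ with $|t-s|\le1$. For $u,u'$ in the supports of the corresponding densities, $|\log(u/u')|$ is comparable to $e^{-y}|u-u'|$. By Lemma B.1,
$$r_\delta\Bigl(\log\frac u{u'}\Bigr)=\log_+\frac L{|u-u'|}+O(1).$$
For $\delta=1$ the same holds for $r$, because $\bar r_1$ is bounded.

The triangle inequality gives
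$$\Bigl|\log\frac{|u-u'|}{1+|t-v|}\Bigr|\le\log(1+|u-t|)+\log(1+|u'-v|)+\log\Bigl(1+\frac1{|u-u'|}\Bigr).$$
By Definition 2.1, the last two terms have bounded integrals against $p_v(u')\,du'$. The map $z\mapsto z_+$ is 1-Lipschitz and $|t-v|\le L$, so
$$\int p_v(u')\,r_\delta\Bigl(\log\frac u{u'}\Bigr)du'=\log\frac L{1+|t-v|}+O\bigl(\log(2+|u-t|)\bigr).$$

Integration against $p_t(u)\,du$ gives the first inequality in (A.1). On integrating against $(p_t-p_s)(u)\,du$, the main term cancels. By the Cauchy–Schwarz inequality, the remainder is at most
$$C\Bigl(\int|p_t-p_s|\Bigr)^{1/2}\Bigl(\int(p_t+p_s)(u)\,\bigl(\log(2+|u-t|)\bigr)^2du\Bigr)^{1/2}\le C|t-s|^{1/2}.$$
This is the second inequality in (A.1). ∎

In particular, $\mathsf E(\xi_t-\xi_s)^2\le2A|t-s|^{1/2}$ for $|t-s|\le1$. This gives the continuous modification of $\xi$ used in Section 2.
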